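# Budgeted Prize Collecting Steiner Trees: A Lossless Reduction to the k-MST and a √2-Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Budget version of the Prize Collecting Steiner Tree problem, one seeks a tree of maximum vertex prize whose edge cost is within a given budget. Johnson, Minkoff and Phillips converted a 3-approximation for the $k$-MST problem into a $(5+\epsilon)$-approximation for the unrooted Budget problem, and the best ratio published since is 2. We show that the conversion need lose almost nothing. For every fixed $\epsilon>0$, a polynomial-time $\alpha$-approximation for the $k$-MST yields a polynomial-time $(\alpha+\epsilon)$-approximation for both the rooted and the unrooted Budget problem. By combining the same reduction with a prize-multiplier method, we also obtain an unconditional deterministic $\sqrt2$-approximation for both versions. The results hold for undirected graphs with non-negative edge costs and prizes, and the budget is never exceeded. The running times are polynomials of very high degree.

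## 1 Problem Definitions

An instance consists of a connected undirected graph $G=(V,E)$ with $n$ vertices, non-negative rational edge costs $c(e)$ and vertex prizes $p(v)$, and a root $r$. For a subgraph $F$, let $c(F)$ and $p(F)$ be its total edge cost and vertex prize. We consider three problems.

1. The *Net Worth* problem: maximize $NW(T)=p(T)-c(T)$ over trees $T$.
2. The *$k$-MST* problem: minimize $c(T)$ over trees with at least $k$ vertices.
3. The *Budget* problem: given $B$, maximize $p(T)$ over trees with $c(T)\le B$.

A tree is *rooted* if it contains $r$, and the rooted variant of each problem admits only such trees.

For the unrooted Budget problem, Johnson, Minkoff and Phillips [9, Theorem 4.1] derived the ratio $5+\epsilon$ from Garg's 3-approximation for the $k$-MST [5]. Levin [11] obtained $4+\epsilon$. Garg's later 2-approximation [6] gives $3+\epsilon$ by the method of [9]. Paul et al. [13] reached 2 with a primal-dual algorithm; their claim for the rooted variant was withdrawn in an erratum.

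For the $k$-MST, Gholami et al. [7] recently proved the ratio 1.94281 and sketched an improvement to 1.93135. They also gave a Lagrangian guarantee of the form of our Theorem 3.1, with constant $2\sqrt2-1+\epsilon$. For minimizing edge cost plus uncollected prize, Ahmadi et al. [1] obtained the ratio 1.7994.

We mostly work in the complete graph on $V$ with the shortest-path distance $d$, allowing distinct vertices to be at distance zero. A connected graph there can be turned into a tree of $G$ with no more cost and no less prize. We write $\mathrm{st}(A)$ for the least cost of a tree containing $A$. Some optimal tree has fewer than $2|A|$ vertices, so $\mathrm{st}(A)$ is computable in polynomial time when $|A|$ is bounded. An edge *leaves* a set if exactly one of its ends lies in the set.

## 2 The Results and Their Antecedents

Our main results are Theorem 4.1, the reduction to the $k$-MST, and Theorem 4.2, the $\sqrt2$-approximation. Both reduce the Budget problem to instances in which all vertices are near the root and a small overrun of the budget is allowed. The second also needs a Lagrangian subroutine with a smaller constant than that of [7]. Section 3 supplies one, and is not needed for Theorem 4.1.

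Several ideas come from earlier work.

- Section 3 builds on the Steiner tree algorithm of Li, Zeng, Zhang and Zhang [12]. They separate cost scales and round a linear program over groups of bounded size, using the fact that a set either lies in one group or meets two. Their simpler analysis gives $1+1/e$, and a finer one gives 1.288.
- Absorbing small scales into a modified metric appears in [7].
- Prize multipliers are used in [5, 9], and guessing a net of the optimal tree is due to Arora and Karakostas [2].
- Lemma 4.2 uses the bound on the "loss" of a Steiner tree from [10].
- Section 4.3 adapts the recursive dynamic program with which Traub, Vygen and Zenklusen [14] reduced Path TSP to TSP.
- Section 4.4 uses the notions of excess and distance levels from Blum et al. [3]. Giving up a little prize to gain slack in the budget follows Chen and Har-Peled [4].

## 3 Strengthening the GW-Algorithm

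**THEOREM 3.1.** *For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm finds a rooted tree $T$ such that, for every rooted tree $T^*$,*
$$NW(T)\ge p(T^*)-(1+1/e+\epsilon)\,c(T^*).$$

We may assume $p(r)=0$. Fix a rational $\tau$ with $1+1/e<\tau\le 1+1/e+\epsilon/2$. We first compete with unions of small trees, and then remove the restriction on size.

**3.1 The Growth Phase.** Run the rooted growth phase of Goemans and Williamson (GW) [8], giving each vertex $v$ the initial surplus $p(v)/2$. A *moat* is a component that arises during the run and does not contain $r$. Let $y_S$ be the time for which moat $S$ is active, and call $S$ *dead* if it is ever inactive. We use the following standard facts.

- The moats form a laminar family, and each is connected in the growth forest.
- For each edge $e$, the moats that $e$ leaves have total $y$-value at most $c(e)$. Equality holds on the growth forest.
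- For each $Z\subseteq V$ we have $2\sum_{S\subseteq Z}y_S\le p(Z)$. Equality holds if $Z$ is a dead moat.

For a set $Y\ni r$, put $\Phi(Y)=2\sum_{S\cap Y=\emptyset}y_S$. Thus $\Phi(Y)\le p(V\setminus Y)$.

**LEMMA 3.1.** *Given $Y\ni r$, one can find in polynomial time a forest $F$ containing $Y$, each of whose trees meets $Y$, with $c(F)+p(V\setminus V(F))\le\Phi(Y)$.*

*Proof.* Call a set *free* if it avoids $Y$. From the growth forest, delete each edge that merged two components both meeting $Y$. Each tree now has at most one vertex of $Y$, and free moats remain connected. In a growth component that meets $Y$, every vertex is still joined to $Y$ inside that component.

Discard the free trees, which are dead moats. Then, while some free dead moat is left by exactly one remaining edge, delete what remains of that moat. Call the result $F$. The deleted vertices form a union of dead moats, so their prize is at most twice the $y$-value of the moats avoiding $F$.

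Fix a moment of the growth, and contract the edges of $F$ inside current components. A free component meeting $F$ becomes one node. A component meeting $Y$ becomes nodes that each contain a vertex of $Y$. A contracted tree with $a$ active and $i$ inactive free nodes has exactly one other node, so its degrees sum to $2(a+i)$. Inactive free nodes have degree at least 2, so the active nodes have total degree at most $2a$.

Integrating over time, $c(F)$ is at most twice the $y$-value of the free moats meeting $F$. Adding the two bounds proves the lemma. ∎

**3.2 Competing with Small Trees.**

**LEMMA 3.2.** *Fix $m$. In any graph one can find, deterministically and in polynomial time, a rooted tree $T$ with*
$$NW(T)\ge p\Big(\bigcup_iT_i\Big)-\tau\sum_i c(T_i)$$
*for every family of rooted trees $T_i$ having at most $m$ vertices each.*

*Proof.* A *configuration* is a pair $(T,\mathcal P)$. Here $T$ is a rooted tree with at most $m$ vertices, and $\mathcal P$ consists of all moats contained in one of at most $m$ chosen moats that meet $T$. There are polynomially many configurations. Give each a variable $x_{T,\mathcal P}\ge0$. For a moat $S$, define the following sums of these variables:

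- $z_S$, over configurations with $S\in\mathcal P$;
- $h_S$, over those with $S\in\mathcal P$ and $T$ meeting $S$;
- $n_S$, over those with $S\notin\mathcal P$ and $T$ meeting $S$.

Let $N=\max(n,2)$. With further variables $s_S\ge0$, solve
$$\max\ 2\sum_Sy_S(h_S+s_S)-\tau\sum x_{T,\mathcal P}\,c(T)$$
subject to $z_S+s_S\le1$, $2s_S\le n_S$ and $\sum x_{T,\mathcal P}\le N$.

A comparison family may be assumed to have at most $n$ members. It gives a feasible solution: choose for $T_i$ the maximal moats met by $T_i$ alone, and set $s_S=1$ when at least two members meet $S$. With $V^*=\{r\}\cup\bigcup V(T_i)$, the optimum $LP$ therefore satisfies
$$LP\ge 2\sum_{S\cap V^*\neq\emptyset}y_S-\tau\sum_ic(T_i).\tag{1}$$

*Rounding.* In each of $N$ independent rounds, pick at most one configuration, taking $(T,\mathcal P)$ with probability $x_{T,\mathcal P}/N$. Call $S\in\mathcal P$ *repeated* if it also belongs to the family of an earlier pick. Buy the smallest rooted subtree of $T$ containing all vertices of $T$ outside repeated moats. Let $Y$ consist of $r$ and all vertices bought.

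Say that a pick *involves* $S$ if $S\in\mathcal P$ or $T$ meets $S$. Call $S$ *won* if the tree of the first pick involving $S$ meets $S$, say at $v$. We claim that $v$ is then bought. Otherwise $v$ lies in a chosen moat $S'$ of an earlier pick. If $S'\supseteq S$, that pick has $S$ in its family. If $S'\subseteq S$, its tree meets $S$. Either way it involves $S$, a contradiction.

If a repeated moat is left by exactly one edge of $T$, it contains everything below that edge, so the edge is not bought. Define
$$\Xi=2\sum_{S\text{ won}}y_S-\sum_{\text{picks}}\Big(c(T)-\sum_{\substack{S\text{ repeated, left by}\\ \text{one edge of }T}}y_S\Big).$$
By the edge constraints on $y$, the value $\Xi$ is at most $2\sum_{S\cap Y\ne\emptyset}y_S$ minus the cost bought.

*The expectation.* We show that $\mathbb E\,\Xi\ge LP$. Put $f(t)=1-(1-t/N)^N$ and $\psi(t)=f(t)/t$, with $\psi(0)=1$. On $[0,N]$, the function $f$ is increasing and concave, $f'$ is convex, and $\psi$ is decreasing. Also $f(t)\ge1-e^{-t}$ and $f'(1)\ge1/e$.

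Fix $S$ and write $z,h,s$ for $z_S,h_S,s_S$. The moat is won with probability
$$\frac{h+n_S}{z+n_S}\,f(z+n_S)\ \ge\ (h+2s)\,\psi(z+2s),$$
where the left side is read as 0 if $z+n_S=0$. The inequality holds because both factors increase with $n_S$.

A configuration of weight $x$ with $S\in\mathcal P$ is picked with $S$ repeated $x(1-\psi(z))$ times in expectation. Moreover, $(\tau-1)c(T)$ suffices to credit each moat $S$ with $y_S/e$ for every edge of $T$ leaving it.

A configuration counted in $h$ thus earns for $S$ at least $y_S(1-\psi(z)+1/e)$ per unit weight. With one leaving edge, this is the saving plus the credit. With two or more, it follows from $1-\psi(z)\le1/e$. A configuration counted in $n_S$ earns at least $y_S/e$. So it suffices to prove
$$2(h+2s)\psi(z+2s)-2(h+s)+h(1-\psi(z))+(h+2s)/e\ge0.$$

The left side is linear in $h\in[0,z]$. At $h=0$ it is at least $2s(f(2)-1+1/e)\ge0$. At $h=z$ it equals
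$$2f(z+2s)-f(z)-(1-1/e)(z+2s),$$
which is concave in $s\in[0,1-z]$. At $s=0$ this is non-negative by concavity of $f$. At $s=1-z$, convexity of $f'$ gives
$$2f(1+s)-f(1-s)\ge f(1)+2sf'(1)\ge(1-1/e)(1+s),$$
since $e<3$. Hence $\mathbb E\,\Xi\ge LP$.

The same formulas give the conditional expectation of $\Xi$ after any initial rounds, so we can deterministically achieve $\Xi\ge LP$. Add the forest of Lemma 3.1 to the edges bought. By (1), the total cost plus the uncollected prize is at most $\tau\sum c(T_i)+\Phi(V^*)$. Finally, $\Phi(V^*)\le p(V\setminus V^*)$. ∎

**3.3 Coarsening an Instance.** Fix $m$ and a scale $\gamma>0$. We transform an instance $(d,p)$ into an instance $(\bar d,\bar p)$ on the same vertices.

A *lane* is a sequence of vertices $x_0,\dots,x_q$ with $1\le q\le m$, repetitions allowed. Each index $0<i<q$ carries a set $A_i$ of at most $m$ vertices within distance $\gamma$ of $x_i$. It also carries shares $p_i(v)\ge0$ for $v\in A_i$, subject to $\sum_ip_i(v)\le p(v)$. For $i<k$ put
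$$\mathrm{net}(i,k)=\sum_{i<l\le k}d(x_{l-1},x_l)-\sum_{i<l<k}\big(p_l(A_l)-\mathrm{st}(A_l\cup\{x_l\})\big).$$
The *price* of the lane is
$$6\gamma+\max\sum_t\big(\mathrm{net}(i_t,k_t)-\gamma\big),$$
where the maximum is over all sequences $i_1<k_1\le i_2<k_2\le\cdots$, including the empty one.

Let $d'$ be the shortest-path distance when lanes are used as edges at these prices. It is computable in polynomial time: enumerate the $x_i$ and $A_i$, and optimize the shares by a linear program of constant size.

**LEMMA 3.3.** *Let $F$ be a graph on a subset of $V$ with $\kappa$ components. Suppose that adding some lanes, viewed as edges, of total price $D$ makes it connected. Then $F$ extends in polynomial time to a connected graph of net worth at least $NW(F)-D-3\gamma(\kappa-1)$.*

*Proof.* Add the ends of the lanes to $F$ as vertices. With $t$ lanes, there are now at most $\kappa+2t$ components. Process the lanes in turn. Say that index $i$ *touches* a component if $A_i\cup\{x_i\}$ meets it, taking $A_0=A_q=\emptyset$.

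While $x_q$ is outside the component $C$ of $x_0$, let $i$ be the last index touching $C$, and let $k\ge i$ be the first index touching another component. If $k=i$, join the two components at cost at most $2\gamma$. Otherwise buy the walk $x_i,\dots,x_k$, optimal trees on $A_l\cup\{x_l\}$ for $i<l<k$, and a link of cost at most $\gamma$ at each end. The vertices of these $A_l$ are new, so net worth drops by at most $\mathrm{net}(i,k)+2\gamma$.

The next value of $i$ is at least $k$. Hence the loss on a lane is at most its price, minus $6\gamma$, plus $3\gamma$ per step. Each step merges components, so there are at most $\kappa+2t-1$ steps in all. ∎

A *cluster* is a set $J\subseteq V\setminus\{r\}$ with at most $m$ vertices, $d'$-diameter at most $8\gamma$, and $p(J)-\mathrm{st}(J)\ge19\gamma$. A *region* is the union of a connected component of the intersection graph of the clusters.

For each region $R$, keep only the prizes in $R$, and add a new root joined to every vertex at cost $19\gamma$. Apply Lemma 3.2 with size bound $2m$, and delete the new root. This gives a graph $F_R$, with $\kappa_R$ components and value
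$$\mathrm{val}(R)=p(V(F_R)\cap R)-d(F_R)-19\gamma\kappa_R\ge0.$$
Delete components that avoid $R$. While some cluster in $R$ avoids $F_R$, add an optimal tree for that cluster. Neither step lowers the value, and from now on $F_R$, $\kappa_R$ and $\mathrm{val}(R)$ refer to the result.

Obtain $\bar d$ from $d'$ by setting distances within each region to zero and taking shortest paths. Let $\bar p$ equal $\mathrm{val}(R)$ at one representative of each region $R$, and zero elsewhere.

**LEMMA 3.4.** *A rooted tree for $(\bar d,\bar p)$ can be converted in polynomial time into a rooted tree for $(d,p)$ of no smaller net worth.*

*Proof.* Expand the edges into lanes and zero-length steps inside regions. Contract the regions, take a spanning tree, and repeatedly remove leaves other than $r$ and regions. If $k$ regions occur, their degrees sum to at most $2k$.

Every cluster in $R$ meets $F_R$. So each lane ending in $R$ can be linked to $F_R$ at $d'$-cost at most $8\gamma$. Following chains of overlapping clusters, we can also join the components of $F_R$ with $\kappa_R-1$ links of $d'$-cost at most $16\gamma$. All these links cost at most $16\gamma\sum\kappa_R$.

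Apply Lemma 3.3 to the union of $r$ and these $F_R$. The further loss is at most $3\gamma\sum\kappa_R$. Both losses were already deducted in the values $\mathrm{val}(R)$. ∎

**3.4 Coarsening the Comparison Tree.** This subsection is used only in the analysis.

A *model* of $(d,p)$ is a tree $\mathcal T$ with edge lengths $\ell\ge0$, vertex weights $\omega\ge0$, and a map $\varphi$ from its vertices to $V$. Its root has one child and is mapped to $r$. Other vertices have at most two children. We require
$$d(\varphi x,\varphi y)\le\ell(xy)\ \text{ for each edge }xy,\qquad \tau\,\omega(\varphi^{-1}(v))\le p(v)\ \text{ for each }v\in V.$$
The map need not be injective. The *value* of a subtree is its weight minus its length.

A *marking* $M$ is a set of vertices of $\mathcal T$ that is closed under lowest common ancestors and contains the root and at least one other vertex. Put $K(M)=|M|-1$. We use the following terms.

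- The *skeleton* is the union of the paths from $M$ to the root.
- The *bush* of a skeleton vertex $x$ is its component after the skeleton edges are removed. Let $g(x)\ge0$ be the largest value of a subtree of that bush containing $x$.
- The *stretch* of a non-root $b\in M$ is the path from its nearest marked proper ancestor to $b$. Let $L_b$ be its length and $G_b$ the sum of $g$ over its interior vertices.
- The *block* of $b$ consists of the edges of its stretch and the bushes of $b$ and of the interior vertices.

Define
$$C(M)=2\ell(\text{bushes})+\sum_b\min(L_b,G_b),\qquad H_{\mathcal T}(s)=\min_M\big(C(M)+sK(M)\big).$$

**LEMMA 3.5.** *Let $m=3\mu$ for a positive integer $\mu$, and let $M_0$ attain $H_{\mathcal T}(\gamma/2)$. There are a marking $M$ with $K(M)\le K(M_0)+2|V(\mathcal T)|/\mu$ and a model $\bar{\mathcal T}$ of $(\bar d,\bar p)$ with vertex set $M$ such that, with $C=C(M)$ and $X=\gamma K(M)$,*

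(a) $\mathrm{value}(\bar{\mathcal T})\ge\mathrm{value}(\mathcal T)-43X$;

(b) $\bar\ell(\bar{\mathcal T})\le\ell(\mathcal T)-C/2+23X$;

(c) $H_{\mathcal T}(s)\le2H_{\bar{\mathcal T}}(s)+4C+80X$ *for all* $s\ge0$.

*Proof.* *The marking.* By optimality, adding two marks to $M_0$ lowers $C(M_0)$ by at most $\gamma$. Marking a skeleton vertex $x$ and a vertex $u$ of its bush lowers it by at least their distance $\ell(x,u)$. So every bush has radius at most $\gamma$ about its skeleton vertex.

Marking two vertices of a stretch shows that it has one of the following properties, according as $G_b\ge L_b$ or not.

- (D) The length of every subpath is at most $\gamma$ plus the sum of $g$ over the subpath's interior.
- (S) On every subpath of interior vertices, the sum of $g$, ends included, is at most $\gamma$ plus the length.

Working upward, choose at most $|V(\mathcal T)|/\mu$ vertices whose removal leaves components with fewer than $\mu$ vertices. Add them to $M_0$ one at a time, each with the at most one new common ancestor it creates. This gives $M$, whose blocks have at most $m$ vertices.

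Bushes still have radius at most $\gamma$. A stretch of $M$ either lies in an old stretch and has unchanged interior bushes, or lies in an old bush and has length at most $\gamma$. So it still satisfies (D) or (S).

*Lanes.* The image of a stretch is a lane. For each interior vertex $x$, use the image of a subtree attaining $g(x)$, with that subtree's weights as shares. Under (D), the price is $6\gamma$. Under (S), any $t$ intervals leave $t+1$ complementary subpaths, on each of which $g$ exceeds length by at most $\gamma$. The net costs of the intervals then sum to at most $L_b-G_b+(t+1)\gamma$. In both cases the price is at most $(L_b-G_b)^++7\gamma$.

*Clusters.* Put $e_b=g(b)+(G_b-L_b)^+$. Let $U_b$ be a subtree attaining $g(b)$. If (D) holds and $G_b\ge L_b$, extend $U_b$ along the interior of the stretch and by the subtrees attaining $g$ there. The $U_b$ are disjoint, and $U_b$ has value $u_b\ge e_b-\gamma$.

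Two vertices of $\varphi(U_b)$ are joined by a lane made of a possibly trivial subpath satisfying (D) and two end steps of length at most $\gamma$. Its price is at most $8\gamma$. Hence, if $u_b\ge19\gamma$, the image $J_b$ of the positive-weight vertices of $U_b$ is a cluster.

*The new model.* If $u_b\ge19\gamma$, map $b$ to the representative of the region containing $J_b$, and set $\bar\omega(b)=u_b-19\gamma$. Otherwise keep the image of $b$ and set $\bar\omega(b)=0$. In both cases $\bar\omega(b)\ge e_b-20\gamma$, and the image moves by at most $8\gamma$ in $\bar d$. We may therefore replace the stretch of $b$ by an edge of length
$$\bar\ell_b=(L_b-G_b)^++23\gamma.$$

For a region $R$, apply the guarantee of Lemma 3.2 to optimal trees on the clusters $J_b\subseteq R$, each joined to the new root. It gives $\mathrm{val}(R)\ge\tau\sum(u_b-19\gamma)$, summed over these $b$. So $\bar{\mathcal T}$ is a model.

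Part (a) follows from $\mathrm{value}(\mathcal T)\le\sum_b(g(b)+G_b-L_b)$. Part (b) follows from $(L_b-G_b)^+=L_b-\min(L_b,G_b)$.

*Part (c).* Let $\Delta_b$ be the bush length in the block of $b$, plus $\min(L_b,G_b)+20\gamma$. That block has length at most $\bar\ell_b+\Delta_b$ and weight at most $\bar\omega(b)+\Delta_b$. Also $\Delta:=\sum\Delta_b\le C+20X$.

Let $M_1$ attain $H_{\bar{\mathcal T}}(s)$, and let $A$ be its total bush length in $\bar{\mathcal T}$. Add to $M_1$ the parents in $\bar{\mathcal T}$ of its vertices. The result $M_2$ is a marking of $\mathcal T$ with $K(M_2)\le2K(M_1)$, whose bushes have length at most $A+\Delta$.

Each stretch of $M_1$ becomes at most two stretches of $M_2$. The lower one is a stretch of $M$, and together these contribute at most $\Delta$ to $C(M_2)$.

For the upper one, let $\bar L,\bar G$ be the parameters of the $M_1$-stretch. Let $A'$ be the length of its interior bushes in $\bar{\mathcal T}$, and $\Delta'$ the sum of $\Delta_b$ over their vertices. Those bushes have weight at most $\bar G+A'$. So the upper stretch has length at most $\bar L+\Delta'$ and $g$-sum at most $\bar G+A'+\Delta'$. These bushes are disjoint for different stretches of $M_1$. Summing,
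$$C_{\mathcal T}(M_2)\le3A+\sum\min(\bar L,\bar G)+4\Delta\le2C_{\bar{\mathcal T}}(M_1)+4\Delta.\qquad∎$$

**3.5 Choosing the Scales: Proof of Theorem 3.1.** One candidate solution consists of all vertices at distance zero from $r$. It handles the case $c(T^*)=0$. Otherwise, by trying powers of two, we may assume that we know $\Lambda$ with $c(T^*)\le\Lambda\le2c(T^*)$.

Fix an integer $w\ge6464$, and put $\mu=8\cdot4^w$ and $m=3\mu$. Let $J$ be least with $2^{wJ}\ge2nw$, and put $a_j=\Lambda2^{-w(J+1-j)}$.

The algorithm tries every sequence of scales $\gamma_j=2s_j$, $1\le j\le J$, with $s_j\in\{2a_j,4a_j,\dots,2^wa_j\}$. For each sequence it coarsens the instance $J$ times. It finds the best rooted tree with at most $m$ vertices in the last instance, and converts it back by Lemma 3.4. It returns the candidate of largest net worth.

There are $w^J=O(n)$ sequences. The lane programs have constant size and coefficients $0,\pm1$, so each coarsening multiplies a common denominator of the data and scales by a constant. The running time is therefore polynomial.

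For the analysis, use zero-length edges to turn $T^*$ into a model $\mathcal T_1$ with at most $2n$ vertices and weights $p/\tau$. Given $\mathcal T_j$, write $H_j=H_{\mathcal T_j}(a_{j+1})$. If $M_s$ attains $H_{\mathcal T_j}(s)$, then
$$H_{\mathcal T_j}(s)-H_{\mathcal T_j}(s/2)\ge(s/2)K(M_s).$$
Summing over the $w$ choices of $s_j$ shows that one of them has $\gamma_jK(M_{s_j})\le4H_j/w$. Use that choice in Lemma 3.5 to obtain $\mathcal T_{j+1}$, $C_j$ and $X_j$.

Put $X_0=2na_1\le\Lambda/w$. For $j\ge2$ we have $|V(\mathcal T_j)|\le2X_{j-1}/\gamma_{j-1}$ and $\gamma_j\le4^w\gamma_{j-1}$. For $j=1$ we have $\gamma_1\le2^{w+1}a_1$. In both cases the choice of $\mu$ gives
$$X_j\le4H_j/w+X_{j-1}/2.$$
Thus $X:=\sum_{j=1}^JX_j$ satisfies $X\le(8\sum H_j+\Lambda)/w$.

By (b), $\sum C_j\le2\Lambda+46X$ and $\ell(\mathcal T_J)\le\Lambda+23X$. Marking only the root and its child gives $H_J\le2\ell(\mathcal T_J)+\Lambda$. For $j<J$, part (c) and $a_{j+1}\le\gamma_{j+1}$ give
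$$H_j\le2(C_{j+1}+X_{j+1})+4C_j+80X_j.$$
Hence $\sum H_j\le15\Lambda+404X$, and so $X\le242\Lambda/w$.

The last model has $1+X_J/\gamma_J\le1+2^w\le m$ vertices. Its image therefore contains a tree considered by the algorithm, of net worth at least $\tau\cdot\mathrm{value}(\mathcal T_{J+1})$. By (a), this is at least
$$p(T^*)-\tau c(T^*)-43\tau X.$$
Taking $w$ large enough in terms of $\epsilon$ completes the proof. ∎

## 4 Budgets, the k-MST, and Prize Multipliers

**4.1 Worst-Case Guarantees.**

**THEOREM 4.1.** *Suppose the rooted or unrooted $k$-MST problem with non-negative edge costs has a polynomial-time $\alpha$-approximation algorithm, for a constant $\alpha\ge1$. Then, for every fixed $\epsilon>0$, both the rooted and the unrooted Budget problem have polynomial-time $(\alpha+\epsilon)$-approximation algorithms.*

**THEOREM 4.2.** *The rooted and the unrooted Budget problem have deterministic polynomial-time $\sqrt2$-approximation algorithms.*

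Since we can try every root, we treat only the rooted problem. We may also assume that prizes are polynomially bounded integers. To arrange this, guess the largest prize $p_0$ in an optimal tree, cap all prizes at $p_0$, and round down to multiples of $\eta p_0/n$. This loses at most a fraction $\eta$ of the optimum, for any fixed $\eta>0$.

Call an instance *$\delta$-shallow* if every vertex is within $\delta B$ of $r$. Call $\beta\ge1$ *attainable* if, for every $\theta>0$, there are a $\delta>0$ and a polynomial-time algorithm with the following guarantee. On a $\delta$-shallow instance with optimum $P$, it returns a rooted tree of cost at most $(1+\theta)B$ and prize at least $P/\beta$.

Section 4.2 shows that $\alpha$ and 1.4141 are attainable. Since $1.4141<\sqrt2$, both theorems then follow from the next one, which is proved in Sections 4.3 and 4.4.

**THEOREM 4.3.** *If $\beta$ is attainable, then for every fixed $\epsilon>0$ the rooted Budget problem has a polynomial-time $(\beta+\epsilon)$-approximation algorithm. The reduction is deterministic.*

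**4.2 Shallow Instances.** Let the instance be $\xi^2$-shallow, where $0<\xi\le1$. We assume $B,P>0$, as the other cases are trivial. By enumeration we may assume that $P$ is known.

**LEMMA 4.1.** *Let $T$ be a rooted tree, and let $t\in[0,1]$ satisfy $t\,d(T)\le B$. One can find in polynomial time a rooted tree of cost at most $t\,d(T)+6\xi B$ and prize at least $t\,p(T)$.*

*Proof.* Replace each edge longer than $\xi^2B$ by a link from its lower end to $r$. Working upward, cut the tree into edge-disjoint subtrees, called *pieces*, of cost at most $3\xi B$, all but one costing at least $\xi B$. Assign each vertex to one piece containing it.

Take pieces in decreasing order of assigned prize per unit cost, until their prize reaches $t\,p(T)$. Those before the last cost at most $t\,d(T)$ in total. So at most $1/\xi+2$ pieces are taken, and linking them to $r$ costs at most $3\xi B$. ∎

**LEMMA 4.2.** *Let $T_1,T_2$ be rooted trees with costs $c_1\le B<c_2$, and put $y=(B-c_1)/(c_2-c_1/2)$. One can find in polynomial time a rooted tree of cost at most $(1+12\xi)B$ and prize at least $(1-y)p(T_1)+y\,p(T_2)$.*

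*Proof.* Let $R$ be the set of common vertices, and let $S$ be the smallest subtree of $T_1$ containing $R$. The vertices of $R$ and the branch vertices of $S$ cut $S$ into paths. Let each branch vertex outside $R$ select the cheapest path leading down from it.

The selected paths cost at most $c_1/2$. They form disjoint descending chains, one (possibly trivial) ending at each vertex of $R$. For $v\in R\setminus\{r\}$, let $D_v$ be the unselected path entering the chain of $v$ from above, together with the subtrees of $T_1$ hanging from its interior. Let $D_0$ consist of all other subtrees hanging from $S$. Deleting one of these parts leaves its attachment vertices in place, and removes no vertex of $T_2$.

Cut $T_2$ into pieces as in Lemma 4.1. Each piece defines a *move*: add the piece, link it to $r$, and delete $D_v$ for each $v\in R\setminus\{r\}$ assigned to it. One more move deletes $D_0$. Any set of moves leaves the graph connected, because each chain reaches $r$ through an added piece or through a higher chain.

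Ignore the links, and credit a piece only with its assigned vertices outside $T_1$. The effects of the moves are then additive. Together they change cost by at most $c_2-c_1/2$, and prize by at least $p(T_2)-p(T_1)$.

Maximize the prize change over fractional selections of moves with cost change at most $B-c_1$. Taking a fraction $y$ of every move is feasible. An extreme optimum has at most one fractional move, say of value $t$.

Make every move of positive value. The integrally chosen pieces cost at most $B$, so the links cost at most $3\xi B$. Rounding up the fractional piece costs at most $3\xi B$. Finally, restore a fraction $1-t$ of the prize deleted by the fractional move. To do so, contract the current graph into the root and apply Lemma 4.1 to the deleted part. This exceeds the fractional cost by at most $6\xi B$. ∎

**LEMMA 4.3.** *Under the hypothesis of Theorem 4.1, $\alpha$ is attainable.*

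*Proof.* As in [9], represent prize by pendant vertices. Attach $(n+1)p(v)$ leaves to each $v$ by zero-cost edges, and take $k=(n+1)P$. If the algorithm is unrooted, first raise both $p(r)$ and the target $P$ by $p(V)+1$, which forces $r$ into the tree. We obtain a rooted tree with original prize at least $P$ and cost at most $\alpha B$. Apply Lemma 4.1 with $t=1/\alpha$. ∎

**LEMMA 4.4.** *The ratio 1.4141 is attainable by a deterministic algorithm.*

*Proof.* Scale costs so that $B=1$, and now let $\tau=1.368>1+1/e$. With prizes $\lambda p$, Theorem 3.1 gives a tree $T_\lambda$ satisfying
$$\lambda p(T_\lambda)-d(T_\lambda)\ge\lambda P-\tau.$$
Start with $\lambda=\tau/P$, and multiply by $1+\xi$ until $\lambda>\tau$.

If the first tree costs more than 1, Lemma 4.1 with $t=1/d(T_\lambda)$ gives prize at least $P/\tau$. The last tree has prize greater than $P-1$, and so at least $P$. If it costs at most 1, we return it.

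Otherwise, consecutive multipliers $\lambda/(1+\xi)$ and $\lambda$ give trees $T_1,T_2$ with costs $c_1\le1<c_2$. Put $b=\lambda P/(1+\xi)-\tau\ge0$. Then $\lambda p(T_i)\ge b+c_i$ for $i=1,2$. Apply Lemma 4.1 to $T_2$, and Lemma 4.2 to the pair. The resulting prizes, multiplied by $\lambda$, are at least
$$1+\frac b{c_2}\qquad\text{and}\qquad1+b-\frac{c_1(1-c_1)}{2c_2-c_1}\ \ge\ 1+b-\frac1{8c_2-3}.$$
The last inequality holds because
$$2c_2-c_1-c_1(1-c_1)(8c_2-3)=2c_2(1-2c_1)^2+2c_1-3c_1^2\ge5c_1^2-6c_1+2>0.$$

Put $\beta_0=1.414$ and $\zeta=\beta_0-\tau=0.046$. Suppose both bounds are less than $(\tau+b)/\beta_0$. The first gives $x:=c_2-\beta_0>0$ and $b>\zeta c_2/x$. The second then gives
$$\frac1{8c_2-3}>\zeta\Big(1+\frac{\beta_0-1}x\Big).$$
By the Cauchy–Schwarz inequality,
$$1>\zeta\Big(1+\frac{\beta_0-1}x\Big)(8\beta_0-3+8x)\ge\zeta\Big(\sqrt{8\beta_0-3}+\sqrt{8\beta_0-8}\Big)^2>22\zeta>1,$$
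a contradiction.

So one of the two trees has prize at least $P/(1.414(1+\xi))$, and both cost at most $1+12\xi$. Take $\xi$ sufficiently small. ∎

**4.3 General Instances with a Small Overrun.** Fix an attainable $\beta$. A *demand* $(U,\Pi)$ consists of a set $U\subseteq V$ and a partition $\Pi$ of an *interface* $I\subseteq U$. A *solution* is a graph $F$ with $I\subseteq V(F)\subseteq U$ in which each class of $\Pi$ lies in one component and each component meets $I$.

A *$\rho$-solver* takes a demand and outputs a list of solutions. For every solution $F^*$, the list must contain some $F$ with
$$d(F)\le\rho\,d(F^*),\qquad p(F)\ge p(F^*)/\beta.$$
The running time must be polynomial for each fixed bound on $|I|$. Lists remain short, since we need keep only the cheapest solution of each prize value.

**LEMMA 4.5.** *Suppose we have a $\rho$-solver, and fix $h$ and $K$. Given a demand with $|I|\le h$ and a family $\mathcal C$ of polynomially many subsets of $U$, one can compute in polynomial time a list of solutions with the following property.*

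*Let $F^*$ be a solution, and take any chain in $\mathcal C$ whose members are each left by at most $K$ edges of $F^*$. Let $E^*$ be the set of edges of $F^*$ that leave some member of the chain. Then the list contains an $F$ with*
$$p(F)\ge p(F^*)/\beta,\qquad d(F)\le d(E^*)+\rho\,\big(d(F^*)-d(E^*)\big).$$

*Proof.* Add $\emptyset$ and $U$ to the family and to the chain. In order of size, compute a list for each $C\in\mathcal C$ and each demand on $C$ with at most $h+K$ interface vertices. For $C=\emptyset$, list the empty graph. For other $C$, try every union of

- a listed graph for some $C'\in\mathcal C$ with $C'\subsetneq C$;
- an output of the solver for a demand on $C\setminus C'$ with at most $h+2K$ interface vertices;
- at most $K$ edges between these two graphs.

Among the unions that solve the demand, keep the cheapest for each prize value.

For $A\subseteq U$, let $I_A$ consist of $I\cap A$ and the ends in $A$ of edges of $F^*$ leaving $A$. Let $\Pi_A$ partition $I_A$ by the components of $F^*[A]$. Then $F^*[A]$ solves $(A,\Pi_A)$.

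Let $C'\subsetneq C$ be consecutive in the chain, and put $A=C\setminus C'$. Combine any solutions of $(C',\Pi_{C'})$ and $(A,\Pi_A)$ with the edges of $F^*$ between $C'$ and $A$. Vertices of $I_{C'}\cup I_A$ that are joined in $F^*[C]$ are still joined, so the union solves $(C,\Pi_C)$.

Costs and prizes add over these disjoint sets, and a solution of $(U,\Pi_U)$ solves $(U,\Pi)$. Induction along the chain proves the lemma. ∎

**LEMMA 4.6.** *For every fixed $\theta\in(0,1]$ there is a $(1+4\theta)$-solver.*

*Proof.* Let $\delta$ correspond to $\theta$ in the definition of attainability. Consider a solution $F^*$ of a demand with $I\ne\emptyset$. By enumeration, guess $B'$ with $d(F^*)\le B'\le(1+\theta)d(F^*)$.

Let $W$ be a maximal set of vertices of $F^*$ that are farther than $\delta B'$ from $I$ and from one another. Viewing edges as segments, $F^*$ contains disjoint portions of length $\delta B'/2$ around these vertices. So $|W|\le2/\delta$, and we can guess $W$.

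Also guess, for each vertex of $W$, a class of $\Pi$ in its component of $F^*$, and add the vertex to that class. Call the new partition $\Pi^+$ and its interface $I^+$. The graph $F^*$ solves $(U,\Pi^+)$, and every solution of $(U,\Pi^+)$ solves $(U,\Pi)$.

Run the Steiner forest algorithm of [8] on $(U,\Pi^+)$. It returns a solution $F_0$ and a laminar family $\mathcal L$ with weights $y_S\ge0$, such that

- every $S\in\mathcal L$ separates two vertices of some class;
- the sets left by any edge $e$ have total weight at most $d(e)$;
- $d(F_0)\le2\sum y_S\le2d(F^*)$.

*The direct candidate.* Keep the vertices of $U$ within $\delta B'$ of $I^+$, and contract $I^+$ into a root. This instance is $\delta$-shallow for budget $B'$, and its optimum is at least $p(F^*)$. Apply the algorithm for shallow instances, undo the contraction, and add $F_0$. The result has prize at least $p(F^*)/\beta$ and cost at most
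$$(1+\theta)^2d(F^*)+d(F_0).$$
This alone gives a 6-solver. If $d(F_0)\le\theta d(F^*)$, the cost is at most $(1+4\theta)d(F^*)$.

*The recursive candidate.* Suppose that $d(F_0)>\theta d(F^*)$ and that we have a $\rho$-solver with $\rho\ge1$. Call $S\in\mathcal L$ *light* if at most $4/\theta$ edges of $F^*$ leave it. The other sets have total weight at most $\theta d(F^*)/4$, so the light sets have weight at least $\theta d(F^*)/4$. Each is left by an edge of $F^*$. Hence the edges of $F^*$ leaving light sets cost at least $\theta d(F^*)/4$.

List the light sets as $S_1,S_2,\dots$ by non-decreasing size, and put $C_i=S_1\cup\dots\cup S_i$. Each $C_i$ is a disjoint union of at most $|I^+|$ light sets, so at most $4|I^+|/\theta$ edges of $F^*$ leave it. An edge leaving a light set also leaves some $C_i$. Indeed, by laminarity, the first $S_i$ containing one of its ends cannot contain both.

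Apply Lemma 4.5, with $\mathcal C$ consisting of all unions of at most $|I^+|$ members of $\mathcal L$. It gives prize at least $p(F^*)/\beta$ at cost at most $(\rho-\theta(\rho-1)/4)\,d(F^*)$.

Listing both kinds of candidate thus turns a $\rho$-solver into a solver with factor
$$\max\{1+4\theta,\ \rho-\theta(\rho-1)/4\}.$$
Starting from 6, a number of repetitions depending only on $\theta$ reaches $1+4\theta$. Interface sizes remain bounded, so the running time is polynomial. ∎

**4.4 Meeting the Budget Exactly: Proof of Theorem 4.3.** We give up a little prize to gain a slack $\sigma$ in the budget. This slack may be tiny compared with $B$. We show, however, that Lemma 4.5 pays exactly for all but $O(\sigma)$ of the cost.

*Segments.* Let $T^*$ be optimal, with prize $P>0$ and at least one edge, and fix a small $\eta>0$. We split $T^*$ into at most $h=O(1/\eta)$ edge-disjoint subtrees $Q_i$, called *segments*. Each has two *ends* $a_i,b_i$, possibly equal. Its other vertices, called *inner*, differ from $r$, lie in no other segment, and have total prize at most $\eta P$.

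To obtain them, mark at most $2/\eta$ vertices whose removal leaves components of prize at most $\eta P/2$. Add $r$, and close under lowest common ancestors. Each remaining component is adjacent to at most two marks. Components adjacent to two marks, and edges between marks, give one segment each. Gather the other components, at their marks, into segments of inner prize at most $\eta P$. This can be done with at most one segment per mark having inner prize below $\eta P/2$.

*Slack.* A *repair* deletes the edges and inner vertices of at most two segments, and adds at most three edges, with their endpoints, so that the result is connected. Let $\sigma\ge0$ be the largest cost saved by a repair, and let $T'$ be the result of that repair. Then
$$r\in T',\qquad d(T')\le B-\sigma,\qquad p(T')\ge(1-2\eta)P.$$

Put $D_i=d(a_i,b_i)$. Replacing $Q_i$ by the edge $a_ib_i$ (or by nothing, if $a_i=b_i$) is a repair, so $d(Q_i)\le D_i+\sigma$. It follows that all vertices of $Q_i$ lie in the *lens*
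$$L_i=\{v\in V:\ d(a_i,v)+d(v,b_i)\le D_i+2\sigma\}.$$

**LEMMA 4.7.** *If $v\in L_i$ and $5\sigma<d(a_i,v)<D_i-5\sigma$, then $v$ lies in no other lens.*

*Proof.* The hypothesis implies that $a_i\ne b_i$ and that $v$ is farther than $5\sigma$ from both. Suppose $v\in L_j$ with $j\ne i$. Deleting $Q_i$ splits $T^*$ into two trees. By symmetry, assume that $Q_j$ lies in the one containing $a_i$.

Delete both segments and add $a_jv$, $vb_j$ and $vb_i$. This is a repair, and it saves at least
$$D_i+D_j-(D_j+2\sigma)-\big(D_i+2\sigma-d(a_i,v)\big)=d(a_i,v)-4\sigma>\sigma,$$
a contradiction. ∎

*The chain.* Consider a segment $Q_i$ that survives in $T'$. An edge $uv$ of $Q_i$ *crosses level* $t$ if $d(a_i,u)\le t<d(a_i,v)$. Each level in $[0,D_i)$ is crossed, and an edge crosses levels of total measure at most its length. So the levels in $[0,D_i)$ that are crossed more than once have measure at most $\sigma$.

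Call an edge of $Q_i$ *solitary* if it is the only one crossing some level in $(5\sigma,D_i-5\sigma)$. The solitary edges cost at least $D_i-11\sigma$. The other edges of $Q_i$ therefore cost at most $12\sigma$.

Choose one such level for each solitary edge, say $t_1<\dots<t_k$ for the edges $e_1,\dots,e_k$. For $l\ge2$ put
$$S_{i,l}=\{v\in L_i:\ t_1<d(a_i,v)\le t_l\}.$$
By Lemma 4.7, this set contains no vertex of another segment. Thus $e_l$ leaves it, and the only other edge of $T^*$ that can leave it is $e_1$.

Go through the surviving segments in order, adding the sets $S_{i,2},S_{i,3},\dots$ to a growing union. This gives a chain whose members are each left by at most $2h$ edges of $T^*$. Every solitary edge other than the first of its segment leaves a member of the chain.

Each member is a union of at most $h$ sets of the form
$$\{v:\ d(a,v)+d(v,b)\le x,\ \ t<d(a,v)\le t'\}.$$
There are $O(n^5)$ distinct sets of this form. Let $\mathcal C$ be the family of all unions of at most $h$ of them. It can be computed without knowing $T^*$ or $\sigma$.

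*The algorithm.* Let $Z$ consist of the edges added by the repair and the first solitary edge, if any, of each surviving segment. Let $F^*=T'-Z$, with all vertices retained. Partition $r$ and the endpoints of $Z$ by the components of $F^*$, obtaining $\Pi$. Then $F^*$ solves $(V,\Pi)$, and adding $Z$ to any solution gives a connected graph containing $r$.

Since $|Z|\le h+3$, the algorithm can try all choices of $Z$ and $\Pi$. For each, it applies Lemma 4.5 to $\mathcal C$, using the solver of Lemma 4.6 with $\rho=1+1/(12h)$. It adds $Z$ to every listed solution. Among the results that are connected, contain $r$, and cost at most $B$, it returns one of largest prize.

For the correct choice, the edges of $F^*$ leaving no member of the chain cost at most $12h\sigma$. Some result therefore has cost at most
$$d(T')+(\rho-1)\,12h\sigma=d(T')+\sigma\le B$$
and prize at least $(1-2\eta)P/\beta$. Taking $\eta$ sufficiently small, here and in the rounding of the prizes, proves Theorem 4.3. With Lemmas 4.3 and 4.4, this proves Theorems 4.1 and 4.2. ∎

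## 5 Conclusion

Up to an arbitrarily small additive constant, the Budget problem can be approximated as well as the $k$-MST, with or without a root. With the algorithm of [7], the reduction alone gives a ratio below 1.943. The prize-multiplier method lowers this to $\sqrt2$.

Apart from arbitrarily small errors, the gap between $\sqrt2$ and the Lagrangian constant $1+1/e$ arises only in Lemma 4.4, where trees for neighboring multipliers are combined. We do not close that gap here. By Theorem 4.3, any improvement for shallow instances with a small overrun carries over to the general problem. Our algorithms rely on large enumerations, and it remains open whether comparable guarantees can be obtained at practical speeds.
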